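# SHARP DOMAINS OF CONVEX REPRESENTATION FOR LOCALLY FIRMLY NONEXPANSIVE PROX MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rockafellar showed that a lower semicontinuous function is convex if its prox mapping is firmly nonexpansive on all of $\mathbb R^n$. If that property holds only on a set $E$, on which subsets $D$ must the mapping still agree with the prox mapping of some convex function? For $D$ convex, or open and connected, we prove that this is guaranteed exactly when the closure of $E$ contains every ball having two points of $D$ as the ends of a diameter. When the condition fails there is a smooth counterexample, which for convex $D$ can be detected at three collinear points. In dimension $n\ge2$ a ball must therefore be shrunk by exactly the factor $1/\sqrt2$, and every other bounded convex shape loses more in mean width. For prox mappings localized to a ball around a fixed point, we also find the sharp radii for all step sizes. This corrects a uniformity assertion in Rockafellar's local theorem.

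**Keywords:** *prox mappings, firm nonexpansiveness, cyclic monotonicity, variational convexity, convex extension, Moreau envelopes, sharp constants*

## 1 Introduction

For a function $f:\mathbb R^n\to(-\infty,\infty]$ with $f\not\equiv\infty$, consider the prox mapping and its localization to a set $B$,

$$\operatorname{prox}_f(z)=\operatorname*{argmin}_{x}\{f(x)+\tfrac12|x-z|^2\},\qquad \operatorname{prox}^B_f(z)=\operatorname*{argmin}_{x\in B}\{f(x)+\tfrac12|x-z|^2\}\quad(z\in B). \tag{1.1}$$

A mapping $T$ is *firmly nonexpansive* on a set $E$ if it is single-valued there and

$$|Tz-Tz'|^2+|(I-T)z-(I-T)z'|^2\le|z-z'|^2\quad\text{for all } z,z'\in E. \tag{1.2}$$

We say that $T$ has a *convex model* on a set $D$ if

$$T=\operatorname{prox}_h\ \text{ on } D\ \text{ for some proper, lower semicontinuous (lsc), convex function } h. \tag{1.3}$$

By Moreau's theory [7], a convex model on $D$ makes $T$ firmly nonexpansive on $D$. Our subject is the converse.

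Rockafellar [12] proved that an lsc function $f$ is convex if $\operatorname{prox}_f$ is firmly nonexpansive on $\mathbb R^n$. Locally, he showed that firm nonexpansiveness follows from variational convexity [11] and is equivalent to it under prox-regularity. He also gave an example in which the equivalence fails. Even in that example the prox mapping has a convex model near the origin, and that is how its firm nonexpansiveness is verified. Convex models are thus the natural candidate for what survives of the global theorem. They also have an algorithmic meaning: proximal point iterates that remain in $D$ are the iterates for a convex problem.

We determine exactly where a convex model is guaranteed. Define the *Thales hull* of $D$ by

$$\Theta(D)=\bigcup_{a,b\in D}\Theta(a,b),\qquad \Theta(a,b)=\{\,c\mid\langle a-c,b-c\rangle\le0\,\}. \tag{1.4}$$

Here $\Theta(a,b)$ is the closed ball with diameter $[a,b]$. Theorem 1 says that, for polygonally connected $D\subset E$, firm nonexpansiveness on $E$ forces a convex model on $D$ if and only if $\Theta(D)\subset\operatorname{cl}E$. Assuming $f$ to be $C^\infty$, and so prox-regular, does not change the criterion. In particular, when $n\ge2$, firm nonexpansiveness outside an arbitrarily small ball does not guarantee a convex model outside any given ball, however large.

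Theorem 2 concerns the local setting of [12], in which $\operatorname{prox}_f^B$ is firmly nonexpansive on a ball $B$ of radius $r$ and fixes its center. Then $\operatorname{prox}^B_{\lambda f}$ has a convex model on the concentric ball of radius

$$r\lambda\sqrt{1-\lambda/2}\quad\text{if }0<\lambda\le1,\qquad\qquad r\sqrt{1-1/(2\lambda)}\quad\text{if }\lambda\ge1. \tag{1.5}$$

For $n\ge2$ this is sharp for every $\lambda$. When $\lambda<1$, firm nonexpansiveness itself is guaranteed out to radius $\lambda r$ and no farther, even for variationally convex $f$. The assertion in [12, Theorem 2] that a single ball serves for all $\lambda\in(0,1)$ therefore needs correction. Finally, Theorem 3 shows that for $n\ge2$ Euclidean balls lose the least mean width among bounded convex sets.

Work related to [12] includes equivalences among nonexpansiveness properties of prox mappings [6], descriptions of variational convexity by Moreau envelopes [4], and conditions under which variational convexity yields convexity [10]. The results closest to ours come from a different subject, the extension of smooth convex functions. Continuous prox mappings on open sets are gradients of convex potentials [3]. A convex model amounts to extending the potential from $D$ to a convex function on $\mathbb R^n$ with 1-Lipschitz gradient, and such extensions are characterized by a two-point inequality [1, 13].

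Drori [2] discovered that this inequality can fail on an open convex set. He also proved that it holds for nearby points, with an estimate that yields the radius $r/3$ in a ball of radius $r$. Wachsmuth and Wachsmuth [14, Lemma 3.3] gave another sufficient condition, involving the range of the gradient. The balls $\Theta(a,b)$ occur in Le Gruyer's formula for optimal $C^{1,1}$ extension constants [5].

The sufficiency half of Theorem 1 is a short refinement of the argument in [2], which adapts [8, Theorem 2.1.5]. Our main contribution is the necessity half and the sharp constants that follow from its construction. For comparison, Drori's counterexample has two points at distance 2 from each other in a half-plane, both at distance $23/240$ from its edge. By Theorem 1, that last number can be replaced by any number in $(0,1)$, but not by 1.

## 2 Potentials and their basic properties

Write $B_s$ for the open ball of radius $s$ around the origin. We do not require $f$ to be lsc. Statements about $\operatorname{prox}_f$ then apply to $\operatorname{prox}_f^B$ when $f$ is replaced by $f+\delta_B$, with $\delta_B$ the indicator of $B$.

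If $T$ is single-valued at $z$, we call $(x,y)=(Tz,z-Tz)$ the *pair of $T$ over $z$*. Expanding the right side of (1.2) shows that firm nonexpansiveness on $E$ means

$$\langle x-x',y-y'\rangle\ge0\quad\text{for all pairs }(x,y),(x',y')\text{ over points of }E. \tag{2.1}$$

Equivalently, $2T-I$ is nonexpansive on $E$. In that case both $T$ and $I-T$ are monotone and nonexpansive on $E$.

A proper lsc convex function $h$ is a model on $D$ exactly when $y\in\partial h(x)$ for all pairs over $D$. Adding three subgradient inequalities shows that no model can accommodate three pairs for which the *cycle sum*

$$S=\langle y_1,x_2-x_1\rangle+\langle y_2,x_3-x_2\rangle+\langle y_3,x_1-x_3\rangle \tag{2.2}$$

is positive. This sum is unchanged if the same element of $\mathbb R^n\times\mathbb R^n$ is subtracted from all three pairs. It is also unchanged if each $(x_i,y_i)$ is replaced by $(y_i,x_i)$ and the order of the pairs is reversed.

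The *potential* $\varphi$ and the *envelope* $e$ of $f$ are

$$\varphi=(f+\tfrac12|\cdot|^2)^*,\qquad e(z)=\inf_x\{f(x)+\tfrac12|x-z|^2\}=\tfrac12|z|^2-\varphi(z).$$

The potential is convex and lsc, and its definition gives

$$x\in\operatorname{prox}_f(z)\quad\Longrightarrow\quad x\in\partial\varphi(z)\ \text{ and }\ f(x)=\langle z,x\rangle-\varphi(z)-\tfrac12|x|^2. \tag{2.3}$$

**Proposition 1** (support inequalities along segments). *Let $T=\operatorname{prox}_f$ be firmly nonexpansive on $E$, and let $(x,y)$ be its pair over a point $z\in E$. Then*

$$e(z')\ge e(z)+\langle y,z'-z\rangle\quad\text{whenever }[z,z']\subset\operatorname{cl}E, \tag{2.4}$$

$$f(x')\ge f(x)+\langle y,x'-x\rangle\quad\text{whenever }[z,x'+y]\subset\operatorname{cl}E. \tag{2.5}$$

**Proof.** The restriction of $T$ to $E$ extends by continuity to a firmly nonexpansive mapping $\overline T$ on $\operatorname{cl}E$. The graph of $\partial\varphi$ is closed, so $\overline T$ is a selection of $\partial\varphi$ by (2.3). Let $z_t=z+t(z'-z)$ run over a segment in $\operatorname{cl}E$. The subgradient inequalities place $\varphi(z')-\varphi(z)$ between the left and right Riemann sums of $t\mapsto\langle\overline Tz_t,z'-z\rangle$. Hence

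$$\varphi(z')-\varphi(z)=\int_0^1\langle \overline Tz_t,z'-z\rangle\,dt. \tag{2.6}$$

The same formula then holds with $e$ and $I-\overline T$ in place of $\varphi$ and $\overline T$. Monotonicity of $I-\overline T$ gives (2.4). Taking $z'=x'+y$, we obtain

$$f(x')+\tfrac12|y|^2\ge e(x'+y)\ge e(z)+\langle y,x'-x\rangle=f(x)+\tfrac12|y|^2+\langle y,x'-x\rangle,$$

which is (2.5). □

Formula (2.6) also shows that $\varphi$ is differentiable on the interior of $E$, with $\nabla\varphi=T$.

Our counterexamples will first be built with corners and then smoothed. Let $\mathcal S$ be the class of finite $C^\infty$ functions on $\mathbb R^n$ whose prox mappings are $C^\infty$ diffeomorphisms of $\mathbb R^n$.

**Proposition 2** (smoothing). *Let $\varphi$ be a finite convex function on $\mathbb R^n$, and let $z_0\in E$. Suppose that, for some $\delta>0$, $\varphi$ is differentiable on $E+B_\delta$ with firmly nonexpansive gradient there. Then there are functions $f^\nu\in\mathcal S$, $\nu=1,2,\ldots$, such that*

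(a) *$\operatorname{prox}_{f^\nu}$ is firmly nonexpansive on $E$ and agrees with $\nabla\varphi$ at $z_0$;*

(b) *pointwise on $E$, the potentials of $f^\nu$ converge to $\varphi$ and $\operatorname{prox}_{f^\nu}$ converges to $\nabla\varphi$;*

(c) *$\nabla^2f^\nu$ is positive definite at $\operatorname{prox}_{f^\nu}(z)$ for every $z\in\operatorname{int}E$.*

**Proof.** Take an even $C^\infty$ probability density $\rho^\nu$ supported in $B_{\delta/\nu}$ and set

$$\varphi^\nu(z)=(1-\tfrac1\nu)(\varphi*\rho^\nu)(z)+\tfrac1{4\nu}|z|^2+\langle c^\nu,z\rangle,$$

with $c^\nu$ chosen to make $\nabla\varphi^\nu(z_0)=\nabla\varphi(z_0)$. By continuity of $\nabla\varphi$ we have $c^\nu\to0$, and both $\varphi^\nu\to\varphi$ and $\nabla\varphi^\nu\to\nabla\varphi$ on $E$.

Since $\varphi^\nu$ is $C^\infty$ and strongly convex, its gradient is a diffeomorphism of $\mathbb R^n$. The function $f^\nu=(\varphi^\nu)^*-\frac12|\cdot|^2$ therefore belongs to $\mathcal S$, with potential $\varphi^\nu$ and prox mapping $\nabla\varphi^\nu$. On $E$ we have

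$$2\nabla\varphi^\nu-I=(1-\tfrac1\nu)\,(2\nabla\varphi-I)*\rho^\nu+2c^\nu,$$

and the right side is Lipschitz on $E$ with constant $1-1/\nu$. This proves (a) and (b). It also shows that the eigenvalues of $\nabla^2\varphi^\nu(z)$ lie in $(0,1)$ for $z\in\operatorname{int}E$. The Hessian in (c) equals $\nabla^2\varphi^\nu(z)^{-1}-I$, so it is positive definite. □

## 3 Main results

A set is *polygonally connected* if any two of its points are joined by a polygonal path within it. Convex sets and open connected sets have this property.

**Theorem 1** (exact criterion for convex models). *Let $D\subset E\subset\mathbb R^n$, with $D$ nonempty and polygonally connected. The following are equivalent:*

(a) *every mapping $\operatorname{prox}_f$ that is firmly nonexpansive on $E$ has a convex model on $D$;*

(b) *the same is true with $f$ restricted to $\mathcal S$;*

(c) *$\Theta(D)\subset\operatorname{cl}E$.*

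*If $D$ is convex and* (c) *fails, there is an $f\in\mathcal S$ whose prox mapping is firmly nonexpansive on $E$ but has no convex model on a certain set of three collinear points of $D$.*

**Proof.** Assume (c), and let $(x,y)$ and $(x',y')$ be the pairs over $z,z'\in D$. The point $c=x'+y$ satisfies

$$\langle z-c,z'-c\rangle=-\langle x-x',y-y'\rangle\le0.$$

Thus $[z,c]\subset\Theta(z,z')\subset\operatorname{cl}E$, and (2.5) gives $f(x')\ge f(x)+\langle y,x'-x\rangle$. Define

$$h(\xi)=\sup\{\,f(x)+\langle y,\xi-x\rangle\mid (x,y)\text{ a pair over }D\,\}. \tag{3.1}$$

This lsc convex function satisfies $h(x)=f(x)$ and $y\in\partial h(x)$ for every pair over $D$. That proves (a), which obviously implies (b).

Now suppose (c) fails. Then $n\ge2$, because in one dimension $D$ is an interval and $\Theta(D)=D$. There are distinct $a,b\in D$ and a point $c\in\Theta(a,b)\setminus\operatorname{cl}E$. Moving $c$ slightly, we may place it in the interior of $\Theta(a,b)$ and off the line through $a$ and $b$. Translate so that $c=0$. Then $a$ and $b$ are linearly independent and $\langle a,b\rangle<0$. Choose $\delta>0$ so that $B_{2\delta}$ meets neither $E$ nor $[a,b]$.

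The Example below provides a function $f$ with finite potential such that $T=\operatorname{prox}_f$ is firmly nonexpansive outside $B_\delta$, with $Ta=0$, $Tb=b$ and $f(0)<f(b)$. Thus

$$f(Ta)<f(Tb)+\langle b-Tb,\,Ta-Tb\rangle. \tag{3.2}$$

Apply Proposition 2 to its potential. By (2.3), the terms in (3.2) for $f^\nu$ converge to those for $f$. We may therefore replace $f$ by a function in $\mathcal S$ that satisfies (3.2) and has a firmly nonexpansive prox mapping on $E$.

Suppose $h$ were a convex model for it on $D$. By (2.6), applied along polygonal paths, the potentials of $f$ and $h$ would differ by a constant on $D$. By (2.3), $f(Tz)-h(Tz)$ would then be constant for $z\in D$. So (3.2) would hold for $h$, contradicting $b-Tb\in\partial h(Tb)$. Hence (b) fails.

The Example also provides three points of $[a,b]$ whose pairs have a positive cycle sum. If $D$ is convex these points lie in $D$, and the sum stays positive for $f^\nu$ when $\nu$ is large. This proves the last assertion. □

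**Example** (nonconvexity concealed by a small ball). *Let $a,b\in\mathbb R^n$ be linearly independent with $\langle a,b\rangle<0$, and let $0<\delta<\operatorname{dist}(0,[a,b])$. Put $\beta=|b|$ and $v=b/\beta$. Writing $x=tv+u$ with $u\perp v$, define*

$$f(x)=\max\big\{\langle a,x\rangle,\ \ \varepsilon|u|+\varepsilon^3t,\ \ \min\{\varepsilon^2t,\ \varepsilon^3\beta\}\big\}. \tag{3.3}$$

*The potential of $f$ is finite, and the following hold for all sufficiently small $\varepsilon>0$.*

(i) *The mapping $\operatorname{prox}_f$ is firmly nonexpansive on $\mathbb R^n\setminus B_\delta$.*

(ii) *Its pairs over $a$, over a certain point $m\in[a,b]$, and over $b$ are*

$$(0,a),\qquad(m-q,\,q),\qquad(b,0). \tag{3.4}$$

*Their cycle sum is $f(b)-f(0)=\varepsilon^3\beta>0$. As $\varepsilon\to0$, the vector $q$ tends to $0$ and $m$ tends to the point of $[a,b]$ orthogonal to $a$.*

*In addition, for any fixed $\hat x$ with $\langle a,\hat x\rangle>0$, the pair over $\hat x+a$ is $(\hat x,a)$ once $\varepsilon$ is small enough.*

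**Detail.** Write $a=-\alpha v+\gamma d$, where $\alpha,\gamma>0$ and $d$ is a unit vector orthogonal to $v$. Constants implicit in $O(\cdot)$ depend only on $a$, $b$ and $\delta$. We have $f=\min\{h_1,h_2\}$ for the convex functions

$$h_1=\max\{H,\varepsilon^2t\},\qquad h_2=\max\{H,\varepsilon^3\beta\},\qquad\text{where } H(x)=\max\{\langle a,x\rangle,\ \varepsilon|u|+\varepsilon^3t\}.$$

Since $f$ is continuous and $f\ge\langle a,\cdot\rangle$, its potential is finite and $\operatorname{prox}_f(z)$ is never empty. Let

$$\Gamma=\{\,(x,y)\mid |x+y|\ge\delta,\ \ y\in\partial h_i(x)\text{ for every } i\text{ with }h_i(x)=f(x)\,\}.$$

If $|z|\ge\delta$ and $x\in\operatorname{prox}_f(z)$, then $x=\operatorname{prox}_{h_i}(z)$ whenever $h_i(x)=f(x)$, so $(x,z-x)\in\Gamma$. We will show that $\Gamma$ is monotone. A monotone set contains at most one element with a given sum $x+y$. Hence (i) will follow, and every element of $\Gamma$ will be a pair of $\operatorname{prox}_f$.

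Two elements of $\Gamma$ that lie in the same graph $\operatorname{gph}\partial h_i$ satisfy (2.1). It remains to consider elements $(x_1,y_1)$ and $(x_2,y_2)$ with

$$h_1(x_1)<h_2(x_1),\qquad h_2(x_2)<h_1(x_2).$$

Write $x_i=t_iv+u_i$. The first inequality forces $h_1(x_1)<\varepsilon^3\beta$, and so

$$t_1<\varepsilon\beta,\qquad |u_1|<\varepsilon^2(\beta-t_1),\qquad \varepsilon^3\beta>\langle a,x_1\rangle\ge-\alpha t_1-\gamma\varepsilon^2(\beta-t_1).$$

The last estimate bounds $-t_1$ above by $O(\varepsilon^2)$. Consequently $x_1=O(\varepsilon)$. Apart from $\langle a,\cdot\rangle$, all the functions in the maxima defining $h_1$ and $h_2$ have Lipschitz constant $O(\varepsilon)$. Hence $y_1=\theta a+O(\varepsilon)$ for some $\theta\in[0,1]$. Since $|x_1+y_1|\ge\delta$, we get $\theta\ge\delta/(2|a|)$ for small $\varepsilon$.

The second inequality forces $h_2(x_2)<\varepsilon^2t_2$, so $t_2>0$ and $|u_2|<\varepsilon t_2$. Then

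$$\langle a,x_2\rangle\le(-\alpha+\gamma\varepsilon)t_2<0<h_2(x_2).$$

Thus $\langle a,\cdot\rangle$ is inactive in $h_2$ at $x_2$, and $y_2=O(\varepsilon)$. Since $|x_2+y_2|\ge\delta$, we get $t_2\ge\delta/2$ for small $\varepsilon$. It follows that

$$x_2-x_1=t_2\,(v+O(\varepsilon)),\qquad y_2-y_1=-\theta a+O(\varepsilon).$$

Their inner product is $t_2(\theta\alpha+O(\varepsilon))$. This is positive for all $\varepsilon$ below a threshold that depends only on $a,b,\delta$, which proves (i).

We next identify the pairs. For $\varepsilon<1$ we have $h_2(b)=\varepsilon^3\beta=\min h_2$ and $h_1(b)=\varepsilon^2\beta>h_2(b)$. Thus $(b,0)\in\Gamma$ and $f(b)=\varepsilon^3\beta$. For the other pairs we use the observation that

$$\langle y,\cdot\rangle\le f,\quad\langle y,x\rangle=f(x),\quad|x+y|\ge\delta\quad\Longrightarrow\quad(x,y)\in\Gamma. \tag{3.5}$$

This applies to $(0,a)$, since $f(0)=0$. It also applies to $(\hat x,a)$ for small $\varepsilon$, since then $f(\hat x)=\langle a,\hat x\rangle$, while $|\hat x+a|>|a|>\delta$.

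Finally, put $q=\varepsilon d+\varepsilon^3v$, so that $\langle q,x\rangle\le\varepsilon|u|+\varepsilon^3t\le f(x)$ for all $x$. For small $\varepsilon$, the affine function $z\mapsto\langle a-q,z-q\rangle$ is positive at $a$ and negative at $b$. Let $m$ be its zero on $[a,b]$. As $\varepsilon\to0$, $m$ tends to the point of $[a,b]$ orthogonal to $a$, which is not an endpoint. The component of $m-q$ orthogonal to $v$ is therefore a positive multiple of $d$ that stays bounded away from zero.

At $x=m-q$, the first two entries in (3.3) thus both equal $\langle q,m-q\rangle$. This value is positive and of exact order $\varepsilon$, so it exceeds the third entry. Hence (3.5) applies to $(m-q,q)$. The cycle sum of (3.4) is

$$\langle a,m-q\rangle+\langle q,\,b-(m-q)\rangle=\langle q,b\rangle=\varepsilon^3\beta,$$

which completes (ii). □

The criterion is easy to evaluate for balls. Every point of $\Theta(a,b)$ has norm at most $\frac12(|a+b|+|a-b|)\le(|a|^2+|b|^2)^{1/2}$. Conversely, $a+b\in\Theta(a,b)$ when $a\perp b$. Therefore

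$$\Theta(B_s)=B_{\sqrt2\,s}\qquad(n\ge2). \tag{3.6}$$

One consequence is that the global hypothesis in [12, Theorem 1] has essentially no substitute. *For $n\ge2$, a nonempty open connected set $E$ admits the choice $D=E$ in Theorem 1*(a) *only if it is dense in $\mathbb R^n$.* Indeed, $\Theta(E)\subset\operatorname{cl}E$ implies $\Theta(\operatorname{cl}E)\subset\operatorname{cl}E$, and (3.6) can then be applied repeatedly, starting from any ball in $E$. The statement in the introduction about exteriors of balls follows from $0\in\Theta(a,-a)$.

There is also a consequence for the extension problem in [2]. A convex function with 1-Lipschitz gradient on $B_r$ has firmly nonexpansive gradient there [9, 14]. That gradient agrees with $\operatorname{prox}_f$ for $f=\varphi^*-\frac12|\cdot|^2$, where $\varphi$ is the supremum of the tangent affine functions. By Theorem 1 and Moreau's characterization of convex prox mappings [7], *the restriction of such a function to $B_{r/\sqrt2}$ always extends to a convex function on $\mathbb R^n$ with 1-Lipschitz gradient, and for $n\ge2$ no larger radius has this property.*

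We turn to localized mappings and changes of step size. The center of the ball is placed at the origin for convenience.

**Theorem 2** (sharp radii for all step sizes). *Let $B=B_r$, let $f(0)$ be finite, and suppose $\operatorname{prox}^B_f$ is firmly nonexpansive on $B$ and fixes $0$. For $\lambda>0$ put*

$$\mu=\max\{\lambda,1/\lambda\},\qquad r_\lambda=\min\{1,\lambda\}\,r,\qquad s_\lambda=r_\lambda\sqrt{1-\tfrac1{2\mu}}. \tag{3.7}$$

(a) *The mapping $\operatorname{prox}^B_{\lambda f}$ is firmly nonexpansive on $B_{r_\lambda}$ and has a convex model on $B_{s_\lambda}$.*

(b) *If $n\ge2$, then for every $\lambda>0$ and $s\in(s_\lambda,r_\lambda]$ there is an $f\in\mathcal S$ satisfying the hypotheses, with $\nabla^2f(0)$ positive definite, such that $\operatorname{prox}^B_{\lambda f}$ has no convex model on a certain set of three points of $B_s$.*

(c) *There is an $f$ satisfying the hypotheses and variationally convex at $(0,0)$ such that, for every $\lambda\in(0,1)$ and $s\in(\lambda r,r]$, the mapping $\operatorname{prox}^B_{\lambda f}$ fails to be nonexpansive on $B_s$.*

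**Proof.** *Part* (a). Let $g=f+\delta_B$ and $T=\operatorname{prox}_g$, and let $G$ be the monotone set of pairs of $T$ over $B$. It contains $(0,0)$. We claim that every $w\in B_{r_\lambda}$ has the form $w=x+\lambda y$ for some $(x,y)\in G$ satisfying

$$g(x')\ge g(x)+\langle y,x'-x\rangle-\frac{1}{2\lambda\mu}|x'-x|^2\quad\text{for all }x'\in B. \tag{3.8}$$

By monotonicity, at most one pair in $G$ has $x+\lambda y=w$.

If $\lambda\le1$, the mapping $z\mapsto w+(1-\lambda)(z-Tz)$ is a contraction of the closed ball of radius $|w|/\lambda<r$ into itself. The pair over its fixed point satisfies $x+\lambda y=w$. In this case $\lambda\mu=1$, and (3.8) merely restates $x\in\operatorname{prox}_g(x+y)$.

If $\lambda>1$, use instead the contraction $z\mapsto\lambda^{-1}w+(1-\lambda^{-1})Tz$ of the closed ball of radius $|w|$. The pair over its fixed point $z$ again satisfies $x+\lambda y=w$. For $x'\in B$, the point $z'=\lambda^{-1}w+(1-\lambda^{-1})x'$ lies in $B$, and

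$$z'-z=(1-\lambda^{-1})(x'-x),\qquad z'-x'=y-\lambda^{-1}(x'-x).$$

By (2.4),

$$g(x')+\tfrac12|y-\lambda^{-1}(x'-x)|^2\ge g(x)+\tfrac12|y|^2+(1-\lambda^{-1})\langle y,x'-x\rangle,$$

which rearranges to (3.8). This proves the claim.

From (3.8) we obtain

$$\lambda g(x')+\tfrac12|x'-w|^2\ge\lambda g(x)+\tfrac12|x-w|^2+\tfrac12(1-\mu^{-1})|x'-x|^2.$$

Thus $\operatorname{prox}^B_{\lambda f}(w)=\{x\}$ when $\lambda\ne1$, and for $\lambda=1$ this holds by hypothesis. The pairs $(x,\lambda y)$ form a monotone set, so $\operatorname{prox}^B_{\lambda f}$ is firmly nonexpansive on $B_{r_\lambda}$. In particular, $x$ and $y$ depend continuously on $w$.

For the convex model we use two elementary estimates. If $\langle p,q\rangle\ge0$, then

$$|p|^2+2\langle p,q\rangle\le|p+\mu q|^2,$$

$$(2\mu-1)\big(|q|^2+2\langle p,q\rangle\big)=|p+\mu q|^2-|p-(\mu-1)q|^2\le|p+\mu q|^2.$$

For $w=x+\lambda y\in B_{s_\lambda}$, take $(p,q)=(x,y)$ if $\lambda\ge1$ and $(p,q)=(y,x)$ if $\lambda<1$. In both cases $|p+\mu q|^2<r^2(1-\frac1{2\mu})$. So one of the numbers $|x|^2+2\langle x,y\rangle$ and $|y|^2+2\langle x,y\rangle$ is less than $r^2(1-\frac1{2\mu})$, and the other is less than $r^2/(2\mu)$. Which is which depends only on $\lambda$. Hence any two points $w=x+\lambda y$ and $w'=x'+\lambda y'$ of $B_{s_\lambda}$ satisfy

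$$M(w,w'):=|x'|^2+2\langle x',y'\rangle+|y|^2+2\langle x,y\rangle<r^2. \tag{3.9}$$

Suppose that $|x'+y|<r$. We also have $|x|<r$ and $|y'|<r$, because $T$ and $I-T$ are nonexpansive on $B$ and fix $0$. Three applications of (2.5) give

$$g(x')\ge g(x)+\langle y,x'-x\rangle,\qquad g(x)\ge g(0),\qquad g(0)\ge g(x')-\langle y',x'\rangle. \tag{3.10}$$

Their sum says that $\langle x',y\rangle\le\langle x,y\rangle+\langle x',y'\rangle$, that is, $|x'+y|^2\le M(w,w')$. In view of (3.9), the subset of $B_{s_\lambda}\times B_{s_\lambda}$ on which $|x'+y|<r$ coincides with the subset on which $|x'+y|^2\le M$. It is therefore both relatively open and relatively closed. It contains $(0,0)$, so it is the whole product.

The first inequality in (3.10) thus holds for all $w,w'\in B_{s_\lambda}$. Form $h$ as in (3.1) from the corresponding elements of $G$. Then $\lambda h$ is the required convex model.

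*Part* (b). By rescaling we may assume $r^2=2\mu(2\mu-1)$, which makes $s_\lambda=\min\{1,\lambda\}(2\mu-1)$. Choose orthogonal vectors $a,b_0$ with $|a|=1$ and $|b_0|^2=\mu(3\mu-2)$. For $\tau>0$ set

$$b=b_0-\tau a,\qquad \hat x=b_0+(\mu-1+\tau)a,\qquad\hat z=\hat x+a.$$

Then $\langle a,b\rangle<0<\langle a,\hat x\rangle$ and $|\hat z|^2=|b_0|^2+(\mu+\tau)^2>r^2$. Fix $r'\in(r,|\hat z|)$ and apply the Example with $\delta<|\hat z|-r'$. If $\varphi$ is the resulting potential, let

$$\psi(z)=\varphi(z+\hat z)-\langle\hat x,z\rangle.$$

For small $\varepsilon$, this finite convex function has a firmly nonexpansive gradient on $B_{r'}$, with $\nabla\psi(0)=0$. The pairs of $\nabla\psi$ are those of the Example with $(\hat x,a)$ subtracted. As $\varepsilon\to0$ and then $\tau\to0$, the three pairs coming from (3.4) tend to

$$\big(-b_0-(\mu-1)a,\ 0\big),\qquad\big(-(\mu-1)a,\ -a\big),\qquad\big(-(\mu-1)a,\ -a\big).$$

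Each limit satisfies $|x+\mu y|=2\mu-1$ and $|x+y|\le2\mu-1<r$. We can therefore choose $\tau$ and $\varepsilon$ so that $\nabla\psi$ has three pairs over $B$ with positive cycle sum and with $|x_i+\mu y_i|$ as close to $2\mu-1$ as we wish. When $\lambda\ge1$, this gives

$$|x_i+\lambda y_i|<s\qquad(i=1,2,3). \tag{3.11}$$

When $\lambda<1$, we interchange the two components of the pairs. The function $\frac12|\cdot|^2-\psi$ is convex on $B_{r'}$, with bounded, firmly nonexpansive gradient $I-\nabla\psi$. The supremum of its tangent affine functions extends it to a finite convex function on $\mathbb R^n$, and we replace $\psi$ by that extension. Each pair $(x,y)$ becomes $(y,x)$, and $y+\lambda x=\lambda(x+\mu y)$. After reversing their order, we again have three pairs over $B$ with positive cycle sum that satisfy (3.11).

Now apply Proposition 2 to $\psi$ with $E=B$ and $z_0=0$, and take $f=f^\nu$ for large $\nu$. The positivity of the cycle sum and the inequalities (3.11) persist, and $\nabla^2f(0)$ is positive definite. The mapping $\operatorname{prox}_f$ is firmly nonexpansive on $B$ and fixes $0$. It therefore maps $B$ into itself and agrees there with $\operatorname{prox}_f^B$. By the proof of (a), the pairs of $\operatorname{prox}^B_{\lambda f}$ over the points $x_i+\lambda y_i\in B_s$ are $(x_i,\lambda y_i)$. Their cycle sum is positive, which excludes a convex model.

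*Part* (c). Let $f(x)=r|x|-\frac14|x|^2$ and $h(x)=\frac r2|x|$. Then $h\le f$ on $B_r$, with equality at $0$. Within $B_r\times B_{r/2}$, the graphs of $\partial f$ and $\partial h$ both reduce to $\{0\}\times B_{r/2}$. This is variational convexity at $(0,0)$ as defined in [12, (2.10)]. For $\lambda\le1$ and $z\ne0$, direct minimization gives

$$\operatorname{prox}_{\lambda f}(z)=\frac{\max\{|z|-\lambda r,\,0\}}{1-\lambda/2}\,\frac z{|z|}, \tag{3.12}$$

and $\operatorname{prox}_{\lambda f}(0)=0$. For $z\in B$ this point lies in $B$, so it is also the value of $\operatorname{prox}^B_{\lambda f}$. When $\lambda=1$ the mapping vanishes on $B$, and the hypotheses hold. When $\lambda<1$ its radial slope exceeds 1 as soon as $|z|>\lambda r$. □

The second sentence of [12, Theorem 2] asserts that variational convexity provides one ball $B'$ on which $\operatorname{prox}^{B'}_{\lambda f}$ is firmly nonexpansive for all $\lambda\in(0,1)$. The function in (c) shows that this is not so. Whatever ball $B'$ around $0$ is chosen, for small $\lambda$ formula (3.12) describes $\operatorname{prox}^{B'}_{\lambda f}$ near the sphere $|z|=\lambda r$. The reason for the discrepancy is that passing from $f$ to $\lambda f$ also scales the neighborhood of subgradients by $\lambda$. The assertion in [12] for $\lambda=1$ is unaffected, and Theorem 2(a) supplies the replacement for $\lambda<1$.

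One might hope to lose less than the factor $1/\sqrt2$ by working with neighborhoods of another shape. The last result rules this out. For a nonempty bounded set $C$, let $\sigma_C$ be its support function and $\operatorname{mw}(C)$ its mean width, the average of $2\sigma_C$ over the unit sphere.

**Theorem 3** (optimality of balls). *Let $n\ge2$, and let $D\subset E$ be nonempty bounded convex sets. If every mapping $\operatorname{prox}_f$ that is firmly nonexpansive on $E$ has a convex model on $D$, then*

$$\operatorname{mw}(D)\le\operatorname{mw}(E)/\sqrt2. \tag{3.13}$$

*Equality holds only if $\operatorname{cl}D$ and $\operatorname{cl}E$ are concentric Euclidean balls, possibly of radius zero.*

**Proof.** By Theorem 1, any $a,b\in D$ and unit vectors $u,v$ satisfy

$$\sigma_E(u)\ge\tfrac12\langle a+b,u\rangle+\tfrac12|a-b|\ge\tfrac12\langle a,u+v\rangle+\tfrac12\langle b,u-v\rangle.$$

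Taking suprema over $a$ and $b$ gives

$$\sigma_E(u)\ge\sigma_D\big(\tfrac12(u+v)\big)+\sigma_D\big(\tfrac12(u-v)\big). \tag{3.14}$$

Average this over orthonormal $u,v$ with respect to the rotation-invariant probability measure. Each of the vectors $\frac12(u\pm v)$ is uniformly distributed on the sphere of radius $1/\sqrt2$, so (3.13) follows.

If (3.13) is an equality, then by continuity (3.14) is an equality for all orthonormal $u,v$. Fix a two-dimensional subspace, and let $k(\theta)$ be the value of $\sigma_D$ at its unit vector with polar angle $\theta$. For $u$ at angle $\theta$ and $v$ at angle $\theta+2\omega$, with $0<\omega<\pi/2$, the right side of (3.14) is

$$k(\theta+\omega)\cos\omega+k(\theta+\omega-\tfrac\pi2)\sin\omega.$$

This expression is maximal at $\omega=\pi/4$. Since $k$ is Lipschitz, we may differentiate there for almost every $\theta$, obtaining

$$k'(\theta+\tfrac\pi4)+k'(\theta-\tfrac\pi4)=k(\theta+\tfrac\pi4)-k(\theta-\tfrac\pi4).$$

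The $j$th Fourier coefficient of $k$ must therefore vanish unless $j\cos(j\pi/4)=\sin(j\pi/4)$. That equation forces $|j|\le1$, because the only finite values of $\tan(j\pi/4)$ are $0$ and $\pm1$.

Thus the even part of $\sigma_D$ is constant on every great circle, hence on the unit sphere. Its odd part is linear on every two-dimensional subspace, hence on $\mathbb R^n$. So $\sigma_D=\rho|\cdot|+\langle c,\cdot\rangle$ for some $\rho\ge0$ and $c\in\mathbb R^n$. Equality in (3.14) then gives $\sigma_E=\sqrt2\,\rho|\cdot|+\langle c,\cdot\rangle$. □

For other shapes the loss can grow with the dimension. If $E=[-1,1]^n$ and $D=[-t,t]^n$, the largest coordinate of a point of $\Theta(D)$ is $t(1+\sqrt{n-1})$. A convex model on $D$ is therefore guaranteed exactly when $t\le1/(1+\sqrt{n-1})$.
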